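# Branching Bandits and Klimov's Problem: Trading Variables for Constraints in the Achievable Region

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Bertsimas, Paschalidis, and Tsitsiklis represented the achievable region of an average cost branching bandit with $R$ classes by a linear program with $O(R^2)$ variables and constraints. We extend their theorem to a family of exact representations obtained by aggregating classes. When the routing graph has bounded treewidth, this gives $O(R^2/g)$ variables and $R^2 2^{O(g)}$ inequalities for every $1\le g\le R$. In particular, $O(R^2/\log R)$ variables then suffice for a program of polynomial size. We also prove that this trade-off is optimal in the worst case, over its whole range. For an explicit multiclass M/D/1 queue, whose arrival rates have exponentially many bits, every linear representation with at most $R^2/g$ variables has at least $R^2 2^{g/18}/40$ inequalities. It follows that the worst-case number of inequalities needed for branching bandits is $\Theta(R^2)$, however many variables are allowed. Programs of polynomial size need $\Omega(R^2/\log R)$ variables in the worst case, even for data of polynomial bit length.**

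## I. Introduction

SUPPOSE that one server is shared by $R$ classes of customers, and that each completed service creates a random collection of new customers. This is the branching bandit model of Weiss [19]. It contains Klimov's multiclass M/GI/1 queue with feedback [9]. The vectors of mean queue lengths that scheduling policies can produce form the achievable region. A linear description of this region turns optimal scheduling, with or without side constraints, into linear programming.

Tsoucas [18] and Bertsimas and Niño-Mora [1] gave descriptions with $R$ variables and one inequality for each set of classes. Bertsimas, Paschalidis, and Tsitsiklis [3] used the quadratic potential functions of [2] and [11] to show that the region is also a linear image of a polyhedron with $O(R^2)$ variables and constraints. Their theorem suggests three questions. Can the number of variables be reduced while the size stays polynomial? Can the number of constraints be reduced? What is possible between the two descriptions?

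The theory of extended formulations, which goes back to Yannakakis [20], gives partial information. Rothvoß [15] showed that some matroid polytopes have no representation of polynomial size, so polymatroid structure alone does not explain the theorem of [3]. The closest deterministic relative of the achievable region is the completion time polytope of $R$ jobs on one machine [14]. It has a quadratic representation due to Wolsey (see [8]). For equal processing times it is the permutahedron, for which Goemans [7] found the optimal number of inequalities to be $\Theta(R\log R)$. Pashkovich [13] proved a quadratic lower bound for the permutahedron, but only for symmetric representations. Brugger [4] records the gap between $R\log R$ and $R^2$ for general processing times. He notes that bounds based on the face structure cannot close it, and proves that the hyperplane separation bound for the usual slack matrix cannot either. We know of no published lower bound on the number of variables beyond the dimension of the region.

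Our results are the following.

1) For every branching bandit and every partition of its classes, we give an exact representation of the achievable region (Theorem 3.2). The finest partition recovers the size in [3]. If the routing graph has bounded treewidth, coarser partitions give $O(R^2/g)$ variables and $R^2 2^{O(g)}$ inequalities (Corollary 3.3). This covers queues without feedback and queues with fixed routes.

2) For an explicit M/D/1 queue without feedback, every representation with $D$ variables and $r$ inequalities satisfies
$$d\log_2\frac{4r}{d}\ \ge\ \frac{R^2-1}{8},\qquad d=\min\{D,r\}$$
(Theorem 6.3). This matches 1) for all $g$, up to constant factors and the constant in the exponent. It also gives $r\ge (R^2-1)/16$, so the number of constraints in [3] has the optimal order. The same bounds hold for a completion time polytope, which closes the gap described above.

3) The arrival rates in 2) have exponentially many bits. For rates of polynomial bit length, we prove the same inequality with $4Rr$ in place of $4r$. This still shows that $R^2/\log R$ is the optimal order for the number of variables in a program of polynomial size, within the class of problems in 1).

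Section II recalls the model and the results that we use from [3]. Section III constructs the aggregated representations. Section IV introduces the queue for the lower bound, Section V proves a counting inequality for binary strings, and Section VI combines the two. Section VII lists what remains open.

## II. Problem Formulation

Let $\mathcal R=\{1,\dots,R\}$ and $\mathcal R_0=\mathcal R\cup\{0\}$. The service of a class $j$ customer is not interrupted and has mean duration $m_j>0$. When it ends, the customer is replaced by $N_{ji}$ customers of class $i$, for each $i\in\mathcal R$. Different services are independent, with a law that depends only on the class. One customer of class 0 is always present, and serving it models idling. A policy is *nonidling* if it serves that customer only when no other is present. We write $\mathbf N$ for the $\mathcal R_0\times\mathcal R$ matrix with entries $E[N_{ji}]$.

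In Klimov's problem, class $i$ customers arrive at Poisson rate $\lambda_i$, and a served class $j$ customer joins class $i$ with probability $p_{ji}$. An idle period lasts until the next arrival. Thus
$$E[N_{ji}]=m_j\lambda_i+p_{ji},\qquad i,j\in\mathcal R. \tag{1}$$

We keep the hypotheses of [3] throughout.

*Assumption A:* The $\mathcal R\times\mathcal R$ part of $\mathbf N$ has spectral radius less than one. The service times and the $N_{ji}$ have a finite exponential moment. The unique solution $\rho^+$ of
$$\rho_i^+=\sum_{j\in\mathcal R_0}\rho_j^+E[N_{ji}]\quad(i\in\mathcal R),\qquad \sum_{j\in\mathcal R_0}\rho_j^+=1 \tag{2}$$
is positive.

We consider stationary policies under which the queue lengths have a unique stationary distribution with finite second moments. Let $n$ be the vector of time-average queue lengths, and $n^+$ the vector of mean queue lengths at service completions. Their achievable regions are $X$ and $X^+$. The regions for nonidling policies are $X_{ni}$ and $X^+_{ni}$. We call these *the four regions*. In Klimov's problem, counting the arrivals during the current service only translates $n$ by a fixed vector [3, Section VI].

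To treat $n$ and $n^+$ together, define $\theta\in\mathbb R^{\mathcal R_0}$ by $\theta_j=m_j/\sum_l m_l\rho_l^+$ in the first case and $\theta_j=1$ in the second. For $j\in\mathcal R_0$ and $i,k\in\mathcal R$, let
$$A_{ji}=\delta_{ji}-E[N_{ji}],\qquad C_{ik}=\sum_{j\in\mathcal R_0}\rho_j^+E[(N_{ji}-\delta_{ji})(N_{jk}-\delta_{jk})],$$
where $\delta_{ji}$ is the Kronecker delta. For $S\subset\mathcal R$, let $f_S\in\mathbb R^{\mathcal R}$ vanish outside $S$ and satisfy $(Af_S)_j=\theta_j$ for $j\in S$. By Assumption A, this vector exists, is unique, and is nonnegative.

*Theorem 2.1 ([3, Corollary 3.4, Theorems 4.2 and 5.4]):* With the appropriate $\theta$, the region $X$ or $X^+$ equals each of the sets
$$P=\{x\mid f_S^\top x\ge \tfrac12 f_S^\top Cf_S\ \text{ for all } S\subset\mathcal R\},$$
$$U=\{z^\top\theta\mid z\in\mathbb R^{\mathcal R_0\times\mathcal R},\ z\ge0,\ A^\top z+z^\top A=C\}.$$
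The corresponding nonidling region is the face of $P$ on which the constraint for $S=\mathcal R$ holds with equality.

*Definition 2.2:* A *$(D,r)$-representation* of a set consists of a polyhedron in $\mathbb R^D$ and an affine map of the polyhedron onto the set. The polyhedron is defined by $r$ linear inequalities, sign constraints included, and any number of linear equations. All coefficients may be arbitrary real numbers.

## III. Aggregated Representations of the Achievable Region

The representation $U$ has one row of variables for each class. We will keep only a few weighted sums of the rows in each group of classes, and compensate with additional inequalities.

*Definition 3.1:* An *aggregation* is a partition of $\mathcal R_0$ into groups, one of which is $\{0\}$, together with finitely many *generators* for each group. The generators of a group $I$ are nonnegative vectors in $\mathbb R^{\mathcal R_0}$ that vanish outside $I$. The restriction of $\theta$ to $I$ must be a nonnegative combination of them. So must the restriction to $I$ of column $k$ of $\mathbf N$, for every $k\in\mathcal R\setminus I$.

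Every partition can be completed to an aggregation, and a singleton needs only one generator. Let $\mathbf N^0$ be obtained from $\mathbf N$ by setting to zero the entries that join different groups. There are scalars $\alpha_\mu\ge0$ and nonnegative vectors $\beta_\mu\in\mathbb R^{\mathcal R}$, indexed by the generators, such that
$$\theta=\sum_\mu\alpha_\mu\mu,\qquad \mathbf N=\mathbf N^0+\sum_\mu\mu\beta_\mu^\top .$$
Put $A^0=A+\sum_\mu\mu\beta_\mu^\top$. Its entries are $\delta_{ji}-\mathbf N^0_{ji}$.

Let $\mu$ be a generator of the group $I_\mu$, and let $T\subset I_\mu\setminus\{0\}$. Define $\phi(\mu,T)\in\mathbb R^{\mathcal R}$ as the vector $\phi$ that vanishes outside $T$ and satisfies $(A^0\phi)_j=\mu_j$ for $j\in T$. Like $f_S$, it is unique and nonnegative. Moreover,
$$\mu-A^0\phi(\mu,T)\ge0, \tag{3}$$
because the $j$th component is zero for $j\in T$ and equals $\mu_j+(\mathbf N^0\phi)_j$ otherwise.

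We introduce a vector of variables $y_\mu\in\mathbb R^{\mathcal R}$ for each generator and set
$$C(y)=C+\sum_\mu(\beta_\mu y_\mu^\top+y_\mu\beta_\mu^\top).$$
For all pairs $\phi=\phi(\mu,T)$ and $\tilde\phi=\phi(\nu,\tilde T)$, we impose the linear inequality
$$y_\mu^\top\tilde\phi+y_\nu^\top\phi\ \ge\ \phi^\top C(y)\tilde\phi . \tag{4}$$
These inequalities apply the potential function argument of [3] to two groups at a time. They arise from products of nonnegative factors, as in the method of Sherali and Adams [16].

*Theorem 3.2:* For every branching bandit and every aggregation, the region $X$ or $X^+$, according to the choice of $\theta$, equals
$$V=\Big\{\sum_\mu\alpha_\mu y_\mu\ \Big|\ y\text{ satisfies all the inequalities (4)}\Big\}.$$
If there are $K$ generators and every group has at most $G$ elements, this representation has $RK$ variables and at most $K^24^G$ inequalities. The nonidling region is obtained by adding one equation.

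*Proof:* By Theorem 2.1, it is enough to show that $U\subset V\subset P$.

Let $z$ be as in the definition of $U$, and put $y_\mu=z^\top\mu$. Then $\sum_\mu\alpha_\mu y_\mu=z^\top\theta$ and $(A^0)^\top z+z^\top A^0=C(y)$. Using (3) and the nonnegativity of $z$, $\phi$, and $\tilde\phi$, we get
$$0\le(\mu-A^0\phi)^\top z\tilde\phi+(\nu-A^0\tilde\phi)^\top z\phi
=y_\mu^\top\tilde\phi+y_\nu^\top\phi-\phi^\top C(y)\tilde\phi .$$
Hence $U\subset V$.

Now let $y$ satisfy (4), and fix $S\subset\mathcal R$. Put $c_\mu=\alpha_\mu+\beta_\mu^\top f_S\ge0$ and $\phi_\mu=\phi(\mu,S\cap I_\mu)$. Both $f_S$ and $\sum_\mu c_\mu\phi_\mu$ vanish outside $S$, and both solve
$$(A^0f)_j=\sum_\mu c_\mu\mu_j,\qquad j\in S.$$
For the first vector this follows from the definition of $A^0$. For the second it holds because $A^0$ has no entries between different groups. The system has a unique solution supported on $S$, so $f_S=\sum_\mu c_\mu\phi_\mu$.

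Multiply inequality (4) for $\phi_\mu$ and $\phi_\nu$ by $c_\mu c_\nu$, and sum over all ordered pairs $(\mu,\nu)$. The result is
$$2\sum_\mu c_\mu\, y_\mu^\top f_S\ \ge\ f_S^\top Cf_S+2\sum_\mu(\beta_\mu^\top f_S)(y_\mu^\top f_S).$$
After cancellation this reads $f_S^\top\sum_\mu\alpha_\mu y_\mu\ge\frac12f_S^\top Cf_S$. Hence $V\subset P$.

Finally, there are at most $K2^G$ pairs $(\mu,T)$, which gives the count. ■

With singleton groups, we obtain $R(R+1)$ variables and $O(R^2)$ inequalities, as for $U$. With the groups $\{0\}$ and $\mathcal R$, we obtain $2R$ variables and exponentially many inequalities, much as for $P$. Intermediate partitions save variables when the groups interact through few classes.

Suppose that (1) holds with some nonnegative $\lambda_i$ and $p_{ji}$. We allow $\lambda=0$, and the $p_{ji}$ need not be probabilities. The *routing graph* joins distinct classes $i,j\in\mathcal R$ when $p_{ij}+p_{ji}>0$. Queues without feedback and queues with fixed routes have routing graphs of treewidth at most one.

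*Corollary 3.3:* Suppose that the routing graph has treewidth at most a constant $\tau$. For every integer $g$ with $1\le g\le R$, each of the four regions has a representation with $O(R^2/g)$ variables and $R^22^{O(g)}$ inequalities. In particular, for every fixed $\eta>0$, there is one with $O(R^2/\log R)$ variables and $O(R^{2+\eta})$ inequalities.

*Proof:* Take a tree decomposition with bags of size at most $\tau+1$ on a rooted tree with $O(R)$ nodes, each having at most two children [10]. Repeatedly detach a lowest node whose remaining subtree has at least $g$ nodes, together with that subtree. This cuts $O(R/g)$ edges and leaves $O(R/g)$ connected pieces, each with fewer than $2g$ nodes.

Call a class a *hub* if it occurs in bags of two different pieces. The bags containing a class form a subtree. Therefore a hub that occurs in a piece lies in both end bags of a cut edge incident to that piece. It follows that there are $O(R/g)$ pairs consisting of a piece and a hub occurring in it.

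Make each hub a singleton group. The other classes of a piece, if any, form one group $I$, of size at most $2g(\tau+1)$. A neighbor of $I$ in the routing graph shares a bag with a member of $I$, so it is a hub occurring in the same piece. As generators of $I$, take the restrictions to $I$ of $\theta$, of $m$, and of the columns of $(p_{ji})$ indexed by these hubs. By (1), this is an aggregation, with $K=O(R/g)$ and $G=O(g)$.

Theorem 3.2 gives the first assertion. For the second, let $g$ be a small multiple of $\log R$, rounded up. ■

## IV. A Queue with Widely Separated Arrival Rates

We now prepare the lower bound. We first specify the queue and identify its achievable region. We then estimate the slacks of certain constraints under certain priority orderings.

Let $R\ge4$ and
$$a=\lceil R/2\rceil,\qquad b=\lfloor R/2\rfloor,\qquad L=2^{R^5},\qquad\varepsilon=L^{-3}.$$
We use one of two sequences of exponents, defined for $j=1,\dots,b+1$:
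$$\text{Instance I: }\ w_j=2^{b+1}-2^{b+1-j};\qquad\qquad\text{Instance II: }\ w_j=b+j.$$
Both are strictly increasing sequences of positive integers with $w_{b+1}\le2w_1$.

The queue is Klimov's model with no feedback and with all service times equal to one. It has $a$ *heavy* classes, numbered $1,\dots,a$, each with arrival rate $1/(4a)$. It has $b$ *light* classes, numbered $1,\dots,b$, and light class $j$ has arrival rate $\varepsilon^{w_j}$. We write $\lambda(S)$ for the total rate of a set $S$. The overall rate $\Lambda=\lambda(\mathcal R)$ is below $1/2$. In Instance II, the rates are rationals with $O(R^6)$ bits.

Let $h$ be twice continuously differentiable on $[0,1/2]$, with $h(0)=0$ and $2\le h''\le16$. Define
$$Y(h)=\Big\{x\ \Big|\ \sum_{i\in S}x_i\ge h(\lambda(S))\text{ for all }S\subset\mathcal R,\quad \sum_{i\in\mathcal R}x_i=h(\Lambda)\Big\}.$$
The functions $\xi^2/(1-\xi)$ and $\xi^2$ both satisfy the conditions on $h$.

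*Lemma 4.1:* If one of the four regions of this queue has a $(D,r)$-representation, then so does $Y(h)$ for $h(\xi)=\xi^2/(1-\xi)$.

*Proof:* Passing to the nonidling region adds only an equation. Under a nonidling policy, every interval between completions during which a customer of $\mathcal R$ is counted has length one. Hence $n$ is a fixed multiple of $n^+$ [3, Lemma 5.1], and it suffices to treat $X_{ni}^+$.

Equations (2) give
$$\rho_0^+=\frac{1-\Lambda}{2-\Lambda},\qquad\rho_i^+=\frac{\lambda_i}{\Lambda(2-\Lambda)}.$$
Fix $S$, with indicator vector $\mathbf 1_S$, and put $\xi=\lambda(S)$. Then $f_S=\mathbf 1_S/(1-\xi)$. The number of arrivals to $S$ during a service is Poisson with mean $\xi$. An idle period ends with an arrival to $S$ with probability $\xi/\Lambda$. Therefore
$$\mathbf 1_S^\top C\mathbf 1_S=\rho_0^+\frac{\xi}{\Lambda}+(1-\rho_0^+)(\xi+\xi^2)+(1-2\xi)\sum_{i\in S}\rho_i^+
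=\frac{2\xi(1-\xi)/\Lambda+\xi^2}{2-\Lambda}.$$
The constraint for $S$ in Theorem 2.1 becomes
$$2(2-\Lambda)\sum_{i\in S}(n_i^+-\rho_i^+)\ge\frac{\xi^2}{1-\xi}.$$
Thus $Y(h)$ is an affine image of $X^+_{ni}$. ■

From now on $h$ is any function satisfying the stated conditions. For an ordering $\pi$ of the classes, let $\Pi_i$ be the set of predecessors of $i$, and put
$$x_i^\pi=h(\lambda(\Pi_i)+\lambda_i)-h(\lambda(\Pi_i)),\qquad M(S,\pi)=\sum_{i\in S}x_i^\pi-h(\lambda(S)).$$
Expanding $h(\lambda(S))$ as a telescoping sum along $\pi$, we obtain
$$M(S,\pi)=\sum_{i\in S}\int_0^{\lambda_i}\!\!\int_0^{\lambda(\Pi_i\setminus S)}h''\big(\lambda(\Pi_i\cap S)+\xi+\zeta\big)\,d\zeta\,d\xi .$$
Call $(l,i)$ an *inversion* if $l\notin S$, $i\in S$, and $l$ precedes $i$. Then
$$2\sum_{\text{inversions}}\lambda_l\lambda_i\ \le\ M(S,\pi)\ \le\ 16\sum_{\text{inversions}}\lambda_l\lambda_i. \tag{5}$$
In particular, $x^\pi\in Y(h)$, and $M(S,\pi)=0$ exactly when $S$ is an initial segment of $\pi$. The set $Y(h)$ is bounded and has more than one point, so each of its representations has $D\ge1$ and $r\ge1$.

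For strings $s,v\in\{0,1\}^b$, let $\delta(s,v)$ be the first position at which they differ, with $\delta(s,s)=b+1$.

*Definition 4.2:* A *test* is a triple $e=(k,s,v)$, where $1\le k\le a$ and $s,v$ are distinct strings with $s_j=1$ and $v_j=0$ at $j=\delta(s,v)$. We call $s$ the *string* of the test and $j$ its *level*.

a) The set $S_e$ consists of the heavy classes $1,\dots,k-1$ and the light classes $i$ with $s_i=1$.

b) The ordering $\pi_e$ consists of five consecutive blocks: the light classes $i$ with $v_i=1$; the heavy classes $1,\dots,k$; light class $j$; the heavy classes $k+1,\dots,a$; and the remaining light classes. Each block is listed in increasing order.

Thus heavy class $k$ and light class $j$ form an inversion of $(S_e,\pi_e)$. A second test $e'$ will always have components $(k',s',v')$ and level $j'$. Let $v^+$ be $v$ with its $j$th bit changed to one, and define
$$\Delta(e',e)=\begin{cases}\delta(s',v^+),&k'>k,\\ \delta(s',v),&k'\le k.\end{cases}$$
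Both $v$ and $v^+$ agree with $s$ before position $j$. Hence
$$\Delta(e',e)\ge\min\{\delta(s,s'),\,j\}. \tag{6}$$
We abbreviate $M(S_{e'},\pi_e)$ to $M(e',e)$.

*Lemma 4.3:* For all tests $e$ and $e'$,
$$M(e,e)\ge\frac{\varepsilon^{w_j}}{2a},\qquad M(e',e)\le72\,\varepsilon^{w_{\Delta(e',e)}}.$$

*Proof:* The first bound follows from (5) and the inversion just noted.

For the second, write $\Delta=\Delta(e',e)$, and let $\hat v$ be $v^+$ if $k'>k$ and $v$ otherwise. Two heavy classes never form an inversion of $(S_{e'},\pi_e)$. We claim that a light class $i$ with $s'_i=\hat v_i$ forms no inversion with a heavy class.

- If $i\ne j$, then either $i$ belongs to $S_{e'}$ and precedes all heavy classes, or it does not belong to $S_{e'}$ and follows them all.
- If $i=j$ and $k'>k$, then $S_{e'}$ contains $i$ and every heavy class before it.
- If $i=j$ and $k'\le k$, then $S_{e'}$ contains neither $i$ nor any heavy class after it.

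Inversions between a heavy and a light class therefore contribute at most $\frac14\sum_{i=\Delta}^{b}\varepsilon^{w_i}\le\frac12\varepsilon^{w_\Delta}$ to the sum in (5). Inversions between light classes contribute at most $(2\varepsilon^{w_1})^2\le4\varepsilon^{w_{b+1}}\le4\varepsilon^{w_\Delta}$. The bound follows from (5). ■

## V. A Counting Inequality

We will see that one inequality of a representation can account for a significant part of $M(e,e)$ only on a restricted family of tests. In this section we bound the size of such families.

*Definition 5.1:* A family $\mathcal F$ of tests is *compatible* if
$$w_{\Delta(e',e)}+w_{\Delta(e,e')}\le w_j+w_{j'}\qquad\text{for all }e,e'\in\mathcal F. \tag{7}$$
It is *monotone* if $k'\le k$ whenever $e,e'\in\mathcal F$ and $\delta(s,s')>j$.

Give a test of level $j$ the weight $2^{j-b}$. Let $\omega_{\mathcal F}(s)$ be the total weight of the tests in $\mathcal F$ with string $s$. For given $k$, $s$, and $j$ with $s_j=1$, there are exactly $2^{b-j}$ tests. Hence all the tests with string $s$ together have weight $a|s|$, where $|s|$ is the number of ones in $s$.

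*Lemma 5.2:* In a compatible family, tests with the same string have the same $k$. In Instance I, every compatible family is monotone.

*Proof:* Let $e,e'\in\mathcal F$ satisfy $\delta(s,s')>j$ and $k'>k$. Then $s'$ agrees with $v^+$ in the first $j$ positions, so $\Delta(e',e)\ge j+1$. By (6), we also have $\Delta(e,e')\ge\min\{\delta(s,s'),j'\}$.

If $\delta(s,s')\ge j'$, these two bounds contradict (7). This covers $s=s'$ and proves the first assertion.

Otherwise, the left side of (7) is at least $2w_{j+1}$. In Instance I,
$$2w_{j+1}=w_j+2^{b+1}>w_j+w_{j'},$$
which is again a contradiction. ■

*Lemma 5.3:* If $\mathcal F$ is compatible and monotone, then
$$\sum_{s\in\{0,1\}^b}2^{\omega_{\mathcal F}(s)}\le4\cdot2^b .$$

*Proof:* Let $J(s)$ be the set of levels of the tests in $\mathcal F$ with string $s$. Let $\omega(s,j)$ be the total weight of those of level $j$. By Lemma 5.2, the tests with string $s$ have a common first component $k(s)$, so $\omega(s,j)\le1$. Let $\gamma(s,j)$ be the number of elements of $J(s)$ larger than $j$.

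*Step 1.* We claim that, for each $j$ and each prefix $\sigma\in\{0,1\}^{j-1}$,
$$\sum_{s\text{ begins with }\sigma,\ j\in J(s)}2^{\gamma(s,j)}\le2^{b-j}. \tag{8}$$
Let $s\ne s'$ occur in this sum. Both have a one in position $j$, so $i=\delta(s,s')>j$. Monotonicity, applied in both directions, gives $k(s)=k(s')$.

Suppose that $i\in J(s)$. Choose $e_1=(k(s),s,v)\in\mathcal F$ of level $i$, and $e_2\in\mathcal F$ with string $s'$ and level $j$. Since $s_i=1$, we have $s'_i=0=v_i$, and thus $\Delta(e_2,e_1)=\delta(s',v)>i$. By (6), $\Delta(e_1,e_2)\ge j$. This contradicts (7). Hence $i\notin J(s)$, and by symmetry $i\notin J(s')$.

To each $s$ in the sum, attach the $2^{\gamma(s,j)}$ strings obtained by changing arbitrarily its bits at the positions of $J(s)$ beyond $j$. The sets attached to $s$ and $s'$ are disjoint, because position $\delta(s,s')$ is changed in neither. All these strings begin with $\sigma1$, and (8) follows.

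*Step 2.* Call a test in $\mathcal F$ with string $s$ *late* if its level is not the smallest element of $J(s)$. We claim that two late tests with the same third component have the same level.

Suppose that $e=(k,s,v)$ and $e'=(k',s',v)$ are late, with $j>j'$. Then $\delta(s,s')=j'$. Since $e'$ is late, $\mathcal F$ contains a test with string $s'$ and level below $j'$. Monotonicity gives $k\le k'$.

Since $e$ is late, $\mathcal F$ contains a test $e''$ with string $s$ and some level $i<j$. Its first component is $k\le k'$, so $\Delta(e'',e')=\delta(s,v)=j$. By (6), $\Delta(e',e'')\ge\min\{i,j'\}$. Inequality (7) for $e'$ and $e''$ now gives
$$w_j+w_{\min\{i,j'\}}\le w_i+w_{j'},$$
that is, $w_j\le w_{\max\{i,j'\}}$. This is impossible, because $j>\max\{i,j'\}$.

*Step 3.* For $\sigma\in\{0,1\}^{j-1}$, let $Z(\sigma)$ be the set of third components of the late tests of level $j$ whose string begins with $\sigma$. Every element of $Z(\sigma)$ begins with $\sigma$. Together with Step 2, this shows that the sets $Z(\sigma)$, over prefixes of all lengths, are pairwise disjoint.

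Let $J^*(s)$ be $J(s)$ without its smallest element; it is empty if $J(s)$ is. If $j\in J^*(s)$ and $s$ begins with $\sigma\in\{0,1\}^{j-1}$, then $\omega(s,j)\le2^{j-b}|Z(\sigma)|$. Using (8), we get
$$\sum_s\sum_{j\in J^*(s)}\omega(s,j)\,2^{\gamma(s,j)}\le\sum_\sigma|Z(\sigma)|\le2^b. \tag{9}$$
For $0\le\xi\le1$ we have $2^\xi\le1+\xi\le2$. Telescoping the product below therefore gives
$$2^{\omega_{\mathcal F}(s)}\le2\prod_{j\in J^*(s)}\big(1+\omega(s,j)\big)\le2\Big(1+\sum_{j\in J^*(s)}\omega(s,j)\,2^{\gamma(s,j)}\Big).$$
Sum over $s$ and apply (9). ■

Set $\kappa=4$ in Instance I and $\kappa=4a$ in Instance II.

*Corollary 5.4:* Every compatible family satisfies $\sum_s2^{\omega_{\mathcal F}(s)}\le\kappa2^b$.

*Proof:* In Instance I, combine Lemmas 5.2 and 5.3. In Instance II, split $\mathcal F$ into subfamilies $\mathcal F^1,\dots,\mathcal F^a$ according to $k$. Each is compatible and trivially monotone. By Lemma 5.2, a string occurs in at most one of them, so $2^{\omega_{\mathcal F}(s)}\le\sum_k2^{\omega_{\mathcal F^k}(s)}$. Apply Lemma 5.3 to each subfamily. ■

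## VI. Derivation of the Lower Bound

We associate a compatible family with each inequality of a representation. We then show that, for any one string, at most $D$ of these families contain all of its tests. If $D$ is small, some families must have large weight at that string, and Corollary 5.4 says that each family does so only rarely.

Several ingredients have precedents. The factorization (10) below is due to Yannakakis [20]. Comparing two entries with the two crossed entries is the fooling set argument [6]. Shitov [17] obtained lower bounds from the orders of magnitude of the entries, and Fawzi and Parrilo [5] measure a rank-one term relative to the matrix that dominates it. Pairs of strings with a common prefix are familiar from communication complexity [12], and (8) is a form of Kraft's inequality.

Fix a $(D,r)$-representation of $Y(h)$, with inequalities $\ell_t(y)\ge0$ for $t=1,\dots,r$, where the $\ell_t$ are affine. Let $d=\min\{D,r\}$. For each ordering $\pi$, choose a feasible point $y^\pi$ that is mapped to $x^\pi$.

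The slack of the constraint for $S$ is an affine function of $y$. It is nonnegative on the feasible set and vanishes at some feasible point. By Farkas' lemma, it equals $\sum_tu_t(S)\ell_t(y)$ on the feasible set, for some $u_t(S)\ge0$. Thus
$$M(S,\pi)=\sum_{t=1}^ru_t(S)\,\ell_t(y^\pi), \tag{10}$$
and every term is nonnegative. Define
$$M_t(e',e)=u_t(S_{e'})\,\ell_t(y^{\pi_e}),\qquad\mathcal F_t=\{e\mid M_t(e,e)\ge M(e,e)/L\}.$$
Let $B=144a$. Since $R\ge4$, we have $B\le2^{R^2}$ and $B^2<L$.

*Lemma 6.1:* Each family $\mathcal F_t$ is compatible.

*Proof:* For $e,e'\in\mathcal F_t$, Lemma 4.3 gives
$$\frac{\varepsilon^{w_j+w_{j'}}}{(2aL)^2}\le M_t(e,e)M_t(e',e')=M_t(e',e)M_t(e,e')\le72^2\,\varepsilon^{w_{\Delta(e',e)}+w_{\Delta(e,e')}}.$$
The exponents are integers. If (7) failed, we would get $\varepsilon\ge(BL)^{-2}>L^{-3}$, contrary to the definition of $\varepsilon$. ■

*Lemma 6.2:* Suppose that $d+1\le R^2$ and $r\le2^{R^2}$. For every string $s$, some $d$ of the families $\mathcal F_1,\dots,\mathcal F_r$ together contain all tests with string $s$.

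*Proof:* By (10), every test $e$ has an index $t$ with $M_t(e,e)\ge M(e,e)/r$. Since $r\le L$, the test belongs to $\mathcal F_t$. This settles the case $d=r$, so assume $d=D$.

Examine the tests with string $s$ in order of nonincreasing $k$. Whenever a test belongs to none of the families selected so far, record it and select an index $t$ with $M_t(e,e)\ge M(e,e)/r$. It suffices to show that at most $D$ selections are made.

Suppose instead that the process records tests $e_1,\dots,e_q$ and selects indices $t_1,\dots,t_q$, where $q=D+1$. Write $k_p$ and $j_p$ for the first component and the level of $e_p$. Consider the nonnegative $q\times q$ matrix
$$H_{lp}=\frac{M_{t_l}(e_l,e_p)}{M(e_p,e_p)}.$$

We first show that $H$ is nonsingular. Its diagonal entries are at least $1/r$. By (6), $\Delta(e_l,e_p)\ge j_p$, so Lemma 4.3 bounds every entry by $B$. For $l<p$ there are two cases.

- If $k_l=k_p$, then $S_{e_l}=S_{e_p}$. Since $e_p\notin\mathcal F_{t_l}$, we have $H_{lp}<1/L$.
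- If $k_l>k_p$, then $\Delta(e_l,e_p)>j_p$. Lemma 4.3 gives $H_{lp}\le B\varepsilon<1/L$.

Every permutation other than the identity uses an entry above the diagonal. Hence
$$\det H\ge r^{-q}-q!\,B^{q}/L>0,$$
because $q!\,B^qr^q\le(qBr)^q\le2^{3R^4}<L$.

We next show that $H$ has rank at most $D$. Let $\pi_0$ list the light classes $i$ with $s_i=1$, then the heavy classes in increasing order, and then the other light classes. Every $S_{e_l}$ is an initial segment of $\pi_0$. By (10), each affine function $y\mapsto u_{t_l}(S_{e_l})\ell_{t_l}(y)$ therefore vanishes at $y^{\pi_0}$. The affine functions on $\mathbb R^D$ that vanish at a given point form a space of dimension $D$. So these $q$ functions are linearly dependent, and so are the rows of $H$. This is a contradiction. ■

We can now prove the lower bound.

*Theorem 6.3:* Let $R\ge4$, and consider the queue of Section IV. Suppose that one of its four regions, or one of the polytopes $Y(h)$, has a $(D,r)$-representation. Then, with $d=\min\{D,r\}$,
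$$d\,\log_2\frac{\kappa r}{d}\ \ge\ \frac{ab}{2}\ \ge\ \frac{R^2-1}{8}, \tag{11}$$
where $\kappa=4$ in Instance I and $\kappa=4\lceil R/2\rceil$ in Instance II.

*Proof:* By Lemma 4.1, it suffices to consider $Y(h)$. If the first inequality in (11) failed, then $d\log_2(4r/d)<R^2/8$. Since $1\le d\le r$, this would imply $d<R^2/16$ and $r<d\,2^{R^2/8}\le2^{R^2}$. We may therefore assume the hypotheses of Lemma 6.2.

Fix a string $s$. Its tests have total weight $a|s|$ and are contained in $d$ of the families. By convexity,
$$\sum_{t=1}^r2^{\omega_{\mathcal F_t}(s)}\ge d\,2^{a|s|/d}.$$
Average this over the $2^b$ strings. By Lemma 6.1 and Corollary 5.4, the average of the left side is at most $\kappa r$. The average of $|s|$ is $b/2$, so the average of the right side is at least $d\,2^{ab/(2d)}$. Thus $\kappa r\ge d\,2^{ab/(2d)}$, which is (11). ■

*Corollary 6.4:* Under the hypotheses of Theorem 6.3, the following hold.

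a) In Instance I, $r\ge(R^2-1)/16$, whatever the number of variables.

b) In Instance I, if $D\le R^2/g$ for some $g>0$, then $r\ge R^2\,2^{g/18}/40$.

c) In both instances, $D\ge(R^2-1)/(8\log_2(4Rr))$.

*Proof:* The function $d\log_2(4r/d)$ is increasing for $0<d\le r$, and equals $2r$ at $d=r$. This gives a).

For b), put $\xi=ab/(2d)$. Since $ab/2\ge R^2/9$, we have $\xi\ge g/9$. Also, $2^{\xi/2}\ge0.9\,\xi$ for all $\xi>0$. Hence
$$4r\ge d\,2^\xi=\frac{ab}{2}\cdot\frac{2^\xi}{\xi}\ge\frac{R^2}{10}\,2^{g/18}.$$

Part c) follows from (11), because $1\le d\le D$ and $\kappa\le4R$. ■

Part a) and Theorem 2.1 show that the worst-case number of inequalities for branching bandits, and for Klimov's problem, is $\Theta(R^2)$. The routing graph of our queue has no edges, so Corollary 3.3 applies to it. Parts b) and c) show that both assertions of that corollary are optimal up to constants.

*Corollary 6.5:* The largest number of inequalities needed to represent a completion time polytope of $R$ jobs on one machine is $\Theta(R^2)$.

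*Proof:* Take the processing times to be the rates $\lambda_i$ of Instance I. By [14], the map that sends each completion time $c_i$ to $2\lambda_ic_i-\lambda_i^2$ takes the completion time polytope onto $Y(h)$ with $h(\xi)=\xi^2$. Corollary 6.4a) gives the lower bound. Wolsey's representation has at most $R(R-1)$ inequalities [4], [8]. ■

## VII. Concluding Remarks

The exponential and the quadratic descriptions of the achievable region lie at the two ends of a trade-off between variables and inequalities. For routing graphs of bounded treewidth, we have determined this trade-off in the worst case, up to constants. For arbitrary branching bandits, we have determined the worst-case order of the number of inequalities.

Three questions remain open. First, Theorem 3.2 need not save any variables when the mean offspring matrix is dense and unstructured. For general branching bandits, we have only placed the worst-case number of variables in a program of polynomial size between $\Omega(R^2/\log R)$ and $O(R^2)$. Second, our proof that $\Omega(R^2)$ inequalities are needed uses Instance I, and we do not know whether this bound holds for data of polynomial bit length. Third, the argument relies on widely separated arrival rates. It gives no information about queues whose rates are of comparable size.
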